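\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}

\title{Universal sparse masks for continuous\\ action-induced representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An action-induced representation (AIR) predicts each experiment on a physical system from a subset of the latent neurons. In a minimal AIR, these subsets, which form the mask, reveal which degrees of freedom the experiments share.
Here, we show that for continuous encoders and decoders, the class in which AIRs are defined, this conclusion is lost under a constant-factor relaxation of minimality.
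Consider $m$ experiments with outcomes in $\R^k$ on a $d$-dimensional system, where $C_\varepsilon\log(2+m/d)\le k\le d$. We construct one mask, with $O_\varepsilon(d)$ neurons and at most $(1+\varepsilon)k$ per experiment, that represents every such family exactly.
For scalar outcomes and $s$ neurons, $Cd\le s\le m$, the optimal worst-case number of neurons per experiment is $\Theta(\min\{d,\log(m/d)/\log(s/d)\})$.
We further locate the point where compression begins. For fixed $k$ and $d\geq 2k+5$, allowing $k+2$ neurons per experiment always permits $o(m)$ neurons in total, whereas allowing $k+1$ can require $m$.
The encoders behind these bounds cannot in general be taken continuously differentiable.
\end{abstract}

A recurring idea in representation learning is that a good representation lets each task use only a few of its coordinates. The idea has been made rigorous for linear task heads \citep{lachapelle2023} and for nonlinear heads on binary factors \citep{park2026}. A related line of work identifies the factors that several views of a system have in common \citep{yao2024}. \citet{munoz2026} formulate the idea for physical experiments. In their action-induced representations (AIRs), a continuous encoder maps a state to latent neurons, and each action selects the neurons from which its outcome is decoded. For minimal AIRs (minAIRs) with convex latent spaces, they prove that the neurons shared by any set of actions are unique up to a bijection. The pattern of selected neurons is then a property of the system.

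However, minimality is a strong requirement. Each action must use exactly as many neurons as its outcome has dimensions, and no neuron may be redundant. Appendix~C of \citet{munoz2026} shows that minAIRs need not exist, and that uniqueness can fail if either condition is dropped. This leaves two quantitative questions. How sparse can the representation of an \emph{arbitrary} set of experiments be? And does a narrow, sparse representation that is not quite minimal still tell us how the experiments are related?

Two representations are always available. One stores every outcome, so it is sparse and very wide. The other stores the state, so it is narrow and every action reads all of it. The range between them is studied in the theory of static data structures, where neurons are memory cells and actions are non-adaptive queries. Over a finite alphabet, most problems admit little improvement on these extremes \citep{miltersen1993}, and the same holds for generic linear problems with linear encoders. The cell-sampling argument \citep{siegel2004}, which applies to explicit problems, gives only a logarithmic lower bound on the number of cells read; see \citet{dvir2019} for an account. These facts suggest that a narrow and sparse AIR is strong evidence of structure in the data.

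Continuous maps can behave very differently. By the superposition theorem of \citet{kolmogorov1957}, extended to compact metric spaces by \citet{ostrand1965}, every continuous function of a $d$-dimensional state is a sum of univariate functions of $2d+1$ fixed features. There, however, each output reads enough features to determine the whole state. \citet{krieg2024} recover a state to any precision from $O(\log d)$ continuous measurements, but choose each measurement according to the previous results. In an AIR the selected neurons cannot depend on the state, and fewer than $d$ of them never determine it.

In this work, we show that narrow and sparse AIRs nevertheless exist for all continuous experiments, and that the selected neurons can be fixed before the experiments are known. For scalar outcomes our construction meets the cell-sampling bound up to a constant factor, which answers the first question. For outcomes of at least logarithmic dimension it comes within a constant factor of the size of a minAIR, which answers the second in the negative. The proof combines Kolmogorov's iteration with sparse error correction. We also prove that two spare neurons per action allow a width sublinear in the number of experiments, while one does not if the system has large enough dimension.

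We state the results in \cref{sec:theory} and describe the construction in \cref{sec:model}. In \cref{sec:learned} we discuss what they imply for differentiable encoders and for neural networks. Complete proofs are in the appendices.

\section{Theory of universal action-induced representations}
\label{sec:theory}

We consider a system whose states form a $d$-dimensional manifold $X$ in some Euclidean space. There are $m$ actions $a\in[m]=\{1,\dots,m\}$, where each allowed combination of elementary actions counts as one action. Action $a$ has a continuous outcome $y_a:X\to\R^k$. We call $(y_1,\dots,y_m)$ a \emph{family of experiments}. Logarithms are natural, and $C$ denotes a large absolute constant.

\begin{definition}[after \citealp{munoz2026}]\label{def:air}
An \emph{AIR} of \emph{width} $s$ consists of a continuous encoder $\psi:X\to\R^s$, index sets $I_a\subseteq[s]$, and continuous decoders $\phi_a:\psi_{I_a}(X)\to\R^k$ such that
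\begin{equation}\label{eq:air}
    \phi_a\big(\psi_{I_a}(x)\big)=y_a(x)\qquad\text{for all }x\in X,\ a\in[m],
\end{equation}
where $\psi_{I}=(\psi_i)_{i\in I}$. We call $(I_a)_{a\in[m]}$ the \emph{mask}. The AIR has \emph{$r$ spare neurons per action} if $|I_a|\le k+r$ for all $a$.
\end{definition}

The original definition also asks the latent space to be a manifold. This can be arranged by appending $2d+1$ unread neurons that embed $X$, which changes only the constants in \cref{thm:universal,thm:threshold} and their corollaries. An AIR is \emph{minimal} if $\psi(X)$ is open in $\R^s$, every neuron is read by some action, and every decoder is a homeomorphism onto its set of outcomes.

\begin{example}\label{ex:factors}
Let $X=(0,1)^d$, and let action $a$ measure the factors in a set $S_a\subseteq[d]$ of size $k$, so that $y_a(x)=x_{S_a}$. If the sets $S_a$ cover $[d]$, then $\psi(x)=x$ and $I_a=S_a$ form a minAIR. By the disentanglement theorem of \citet{munoz2026}, in every other minAIR with convex latent space the intersections of the $I_a$ have the same sizes as those of the $S_a$.

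With one spare neuron, the content of the neurons is no longer determined: take any continuous $\psi_0$, put $\psi_j(x)=x_j+\psi_0(x)$, and let $I_a=S_a\cup\{0\}$. This mask, however, still displays the sets $S_a$.
\end{example}

One may hope that the mask always remains informative in this way. The opposite extreme is a mask that fits all data.

\begin{definition}\label{def:universal}
An \emph{architecture} of width $s$ is a mask together with continuous decoders $\phi_a:\R^{I_a}\to\R^k$. It is \emph{$d$-universal} if, for every manifold $X$ of dimension at most $d$ and every family of experiments $y_a:X\to[-1,1]^k$, some continuous encoder $\psi:X\to\R^s$ satisfies \cref{eq:air}.
\end{definition}

The bound on the outcomes is only a normalization. For unbounded outcomes, we encode $\tanh y_a$ coordinatewise and apply $\tanh^{-1}$ after $\phi_a$. The mask of a universal architecture therefore supports an AIR of every family of experiments.

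\paragraph{Universal masks of nearly minimal size.}
Our main theorem provides universal architectures, with a parameter $h$ that trades spare neurons against width.

\begin{theorem}\label{thm:universal}
For all positive integers $d,m,k$ and $h\le d$, there is a $d$-universal architecture with
\begin{equation*}
    |I_a|\le k+Ch\log\Big(2+\frac kh\Big),
    \qquad
    s\le C\Big(1+\frac kh\Big)^2 d\,\Big(1+\frac md\Big)^{1/h}.
\end{equation*}
Each of its decoders is a sum of continuous functions of single neurons.
\end{theorem}

The proof, through a more general superposition theorem, is in \cref{app:universal}. Taking $h$ to be a small multiple of $k$ gives the following.

\begin{corollary}\label{cor:near}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, whenever $C_\varepsilon\log(2+m/d)\le k\le d$, there is a $d$-universal architecture with $s\le C_\varepsilon d$ and $|I_a|\le(1+\varepsilon)k$.
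\end{corollary}

\begin{example}\label{ex:blind}
Return to \cref{ex:factors}, with $k$ in the range of \cref{cor:near}. The minAIR has width $d$ and reads $k$ neurons per action. Once we allow width $C_\varepsilon d$ and $(1+\varepsilon)k$ neurons per action, a single mask and a single set of decoders are exact for \emph{every} choice of $S_1,\dots,S_m$. They are also exact for normalized experiments that each depend on all $d$ factors. Hence no guarantee that covers all AIRs of this size can infer any property of the sets $S_a$ from the mask and the decoders.
\end{example}

\paragraph{The optimal trade-off.}
The dependence on $m$ in \cref{thm:universal} is forced by dimension counting. The next bound is the cell-sampling argument \citep{siegel2004,dvir2019}, adapted to continuous encoders and vector outcomes.

\begin{proposition}\label{prop:count}
Let $q=\lfloor d/k\rfloor$ and $r+1<q\le m$. Let $y_1,\dots,y_m:\R^d\to\R^k$ be linear maps, any $q$ of which are jointly surjective onto $\R^{qk}$, as holds generically. Every AIR of this family with $r$ spare neurons per action has width
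\begin{equation*}
    s\ge(q-r-1)\,(m/q)^{1/(r+1)}.
\end{equation*}
\end{proposition}

For scalar outcomes the two bounds match, so dimension counting is the only obstruction up to a constant factor.

\begin{corollary}\label{cor:scalar}
Let $Cd\le s\le m$. Let $t^*$ be the least $t$ such that every family of $m$ scalar experiments on a $d$-dimensional manifold has an AIR of width at most $s$ with all $|I_a|\le t$. Then, with absolute implied constants,
\begin{equation*}
    t^*=\Theta\left(\min\left\{d,\ \frac{\log(m/d)}{\log(s/d)}\right\}\right).
\end{equation*}
\end{corollary}

Both statements are proved in \cref{app:count}. For instance, polynomially many scalar experiments can always be represented by $O(d)$ neurons with $O(\log d)$ read per action. For any fixed $\varepsilon>0$, they can also be represented by $O(d^{1+\varepsilon})$ neurons with a constant number read per action.

\paragraph{One spare neuron versus two.}
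The constants in \cref{thm:universal} hide what happens closest to minimality. Storing all outcomes takes $mk$ neurons and no spare ones. Our last theorem determines how many spare neurons are needed to reduce this order of growth.

\begin{theorem}\label{thm:threshold}
Let $d,m,k$ be positive integers.
\begin{enumerate}
    \item[(a)] There is a $d$-universal architecture with $|I_a|=k+2$ and width $O_{d,k}\big(m^{1-1/(2d+1)}\big)$.
    \item[(b)] If $d\ge 2k+5$, there is a family of experiments $y_1,\dots,y_m:\R^d\to\R^k$ for which every AIR with all $|I_a|\le k+1$ has width at least $m$.
\end{enumerate}
\end{theorem}

For scalar outcomes, part (b) says that one spare neuron per action does not save a single neuron in the worst case. \Cref{prop:count} gives only $\Omega(\sqrt m)$ here, and the proof in \cref{app:threshold} uses a different, topological obstruction. \Cref{tab:summary} collects the bounds.

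\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Spare neurons & Lower bound & Upper bound & Condition\\
\midrule
$r\le 1$ & $m$ & $mk$ & $d\ge 2k+5$\\
$r=2$ & $\Omega(m^{1/3})$ & $O(m^{1-1/(2d+1)})$ & $d\ge 4k$\\
$r\geq 2$ & $\Omega(m^{1/(r+1)})$ & $O(m^{C\log(2+k)/r})$ & $d\ge(r+2)k$\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case width of an AIR}, for fixed $d,k,r$ and $m\to\infty$.}
\label{tab:summary}
\end{table}

\section{Addresses and carriers: a model for universal AIRs}
\label{sec:model}

\paragraph*{Background on superposition.}
Kolmogorov's theorem provides continuous functions $\kappa_1,\dots,\kappa_{2d+1}$ on $[0,1]^d$ such that every continuous function has the form $\sum_i g_i(\kappa_i(x))$ with continuous $g_i$. In the usual proof \citep{lorentz1966,kahane1975}, each $\kappa_i$ labels a collection of small, disjoint regions, which we call bricks. When $x$ lies in one of these bricks, the single number $\kappa_i(x)$ locates $x$ approximately. When $x$ lies in a gap between them, $\kappa_i(x)$ may point to a wrong place. The bricks are arranged so that this happens for at most $d$ indices $i$ at any $x$. The correct indices then form a majority, and an iteration removes the remaining error.

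A sparse decoder cannot read such a majority. The following example shows that the majority can be spread over different actions.

\begin{example}\label{ex:cycle}
Take $n=2d+1$ scalar experiments on $[0,1]^d$, and apply Kolmogorov's theorem to their sum, so that $\sum_a y_a=\sum_a g_a(\kappa_a)$. Put $w_a=\sum_{b\le a}\big(y_b-g_b(\kappa_b)\big)$. Then $w_0=w_n=0$ and
\begin{equation*}
    y_a=g_a(\kappa_a)+w_a-w_{a-1}.
\end{equation*}
Each action reads at most three neurons. The $\kappa_a$ can be reused, so each further group of $2d+1$ experiments costs only $2d$ neurons.
\end{example}

\paragraph*{The architecture.}
As in the example, we use two kinds of neurons, \emph{addresses} $\kappa_1,\dots,\kappa_n$ and \emph{carriers} $w_1,\dots,w_{n'}$. Action $a$ reads a nonempty set $J_a$ of addresses and a set $W_a$ of carriers, which together form $I_a$. Its decoder is
\begin{equation}\label{eq:decoder}
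    \phi_a(\kappa_{J_a},w_{W_a})=\frac1{|J_a|}\sum_{i\in J_a}g_{a,i}(\kappa_i)+L_a w_{W_a},
\end{equation}
where $g_{a,i}:\R\to\R^k$ is continuous and $L_a:\R^{W_a}\to\R^k$ is linear.

\paragraph*{Why is this architecture universal?}
We give the idea here and the proof in \cref{app:universal}. At a given state and resolution, at most $d$ addresses are wrong. If the mask is an expander, only a few actions read many wrong addresses. The carriers supply the missing values for these few actions, so few carriers are needed. Which actions they serve changes with the state, and only the encoder has to know this.

The carriers are shared, so helping one action disturbs others. We need the disturbance to be smaller than the error it repairs. This requirement is a dual form of the null space property of compressed sensing \citep{cohen2009}, which expanders are known to provide \citep{berinde2008}. When it holds, the error shrinks by a constant factor in each round, and the limit is an exact AIR.

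\section{Consequences for learned representations}
\label{sec:learned}

\subsection{Differentiable encoders}

The encoders that we construct are uniform limits of increasingly oscillatory maps. Some irregularity is unavoidable, even when the experiments are linear. This follows from a standard parameter count, of the kind used for matrix rigidity \citep{valiant1977}.

\begin{proposition}\label{prop:smooth}
Let $X\subseteq\R^d$ be open and nonempty, and let the $y_a$ be affine maps whose linear parts have $mkd$ entries that are algebraically independent over $\mathbb Q$. Consider an AIR with all $|I_a|\le t$. If its encoder is continuously differentiable on some nonempty open set, then $s\ge mk(1-t/d)$.
\end{proposition}

The proof is in \cref{app:count}. The proposition applies to every encoder that is a finite network with ReLU or smooth activations.

\subsection{Quantum measurements}

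\citet{munoz2026} illustrate AIRs with quantum tomography. Consider the full-rank states of $N$ qubits, so that $d=4^N-1$, and take $m=d^2$ generic two-outcome measurements. Each outcome probability is an affine function of the state. By \cref{prop:smooth}, an exact AIR with $O(d)$ neurons and a smooth encoder has a measurement that reads $d-O(1)$ neurons. By \cref{thm:universal}, there is an exact continuous AIR with $O(d)$ neurons in which every measurement reads $O(N)$. Thus regularity changes the number of neurons read by an exponential factor, although the Born rule is linear.

\subsection{Finite networks}

On a compact set of states, our encoders and decoders can be approximated uniformly by finite ReLU networks. Hence, with a universal mask held fixed, the infimum of the uniform prediction error over network encoders and decoders is zero for every family of experiments. A small error together with a mask of this size is therefore not, by itself, evidence of shared degrees of freedom.

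We do not bound the size of these networks or claim that training finds them. In particular, the variational objective of \citet{munoz2026} charges for the precision of the active neurons, whereas our theorems count only their number.

\section*{Conclusion}

We have studied how far the theory of action-induced representations extends beyond exact minimality, for continuous encoders and decoders. Sparse representations exist for all experiments. For scalar outcomes and width at least $Cd$, their worst-case sparsity is given by dimension counting up to a constant factor. The interpretation of the mask does not extend in the same way. For outcomes of at least logarithmic dimension, a constant factor in width and a factor $1+\varepsilon$ in the neurons read already admit a mask that is independent of the data. A guarantee that tolerates this much excess needs a further assumption, such as regularity or robustness to noise.

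Several quantitative questions remain. We do not know the exact exponent of $m$ for any $r\ge2$ when $d$ is large, or whether the factor $\log(2+k/h)$ in \cref{thm:universal} is needed. Widths between $d$ and $Cd$ are not covered by our construction. It would also be useful to know how large a network must be before the universal masks fit a given dataset to a given accuracy.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:universal}}
\label[appendix]{app:universal}

We first prove a more general theorem, which reduces universality to a finite-dimensional condition on the mask and the maps $L_a$. For a metric space $X$, the inequality $\dim X\le d$ refers to covering dimension. It means that every finite open cover $(U_j)$ can be shrunk to an open cover $(U'_j)$, with $U_j'\subseteq U_j$, in which each point lies in at most $d+1$ sets. A $d$-dimensional manifold satisfies this condition and embeds in $\R^{2d+1}$ \citep{engelking1978}.

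\begin{theorem}[Sparse superposition]\label{thm:general}
Fix a norm $\|\cdot\|$ on $\R^k$ and, for $a\in[m]$, nonempty sets $J_a\subseteq[n]$, sets $W_a\subseteq[n']$ and linear maps $L_a:\R^{W_a}\to\R^k$. Suppose that the following repair condition holds for some $\theta\in(0,1)$.
\begin{enumerate}
\item[\textup{(R)}] For every $D\subseteq[n]$ with $|D|\le d$, and all $v_1,\dots,v_m\in\R^k$ with $\|v_a\|\le 2|J_a\cap D|/|J_a|$, there is $w\in\R^{n'}$ such that $\|v_a-L_aw_{W_a}\|\le\theta$ for all $a$.
\end{enumerate}
Let $X$ be a metric space with $\dim X\le d$, and let $y_a:X\to\R^k$ be bounded and continuous. Then there are continuous maps $\kappa:X\to\R^n$, $w:X\to\R^{n'}$ and $g_{a,i}:\R\to\R^k$ such that
\begin{equation}\label{eq:superposition}
    y_a(x)=\frac1{|J_a|}\sum_{i\in J_a}g_{a,i}(\kappa_i(x))+L_aw_{W_a}(x)
    \qquad\text{for all }x\in X,\ a\in[m].
\end{equation}
Moreover, for a suitable choice of the $g_{a,i}$, the architecture \eqref{eq:decoder} is $d$-universal.
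\end{theorem}

\begin{proof}
Give $V=(\R^k)^m$ the norm $\|v\|=\max_a\|v_a\|$, and define $\Lambda:\R^{n'}\to V$ by $(\Lambda w)_a=L_aw_{W_a}$. Let $Q=V/\operatorname{im}\Lambda$ carry the quotient norm, and write $[v]$ for the class of $v$. For a collection $g=(g_{a,i})$, define $G_g:\R^n\to V$ by
\begin{equation*}
    G_g(z)_a=\frac1{|J_a|}\sum_{i\in J_a}g_{a,i}(z_i).
\end{equation*}
It suffices to find $\kappa$ and $g$ with $[y-G_g\circ\kappa]=0$ on $X$. Indeed, applying a linear right inverse of $\Lambda$ on $\operatorname{im}\Lambda$ to $y-G_g\circ\kappa$ then gives a continuous $w$.

\smallskip\noindent\emph{One round.}
Suppose that $\kappa$ is bounded and continuous, that the $g_{a,i}$ are bounded and Lipschitz, and that $\rho=[y-G_g\circ\kappa]$ has norm at most $R$ on $X$, where $R>0$. Let $\eta>0$ and $\theta'=(1+\theta)/2$. We construct a continuous $\kappa'$ and Lipschitz functions $\gamma_{a,i}$ such that, everywhere,
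\begin{equation}\label{eq:round}
    |\kappa'_i-\kappa_i|\le\eta,\qquad
    \|\gamma_{a,i}\|\le R,\qquad
    \big\|[y-G_{g+\gamma}\circ\kappa']\big\|\le\theta'R .
\end{equation}
Put $\delta=(1-\theta)R/6$. By decreasing $\eta$, we may assume that $|z-z'|_\infty\le\eta$ implies $\|G_g(z)-G_g(z')\|\le\delta$.

We first lift $\rho$ approximately to $V$. Cover the closed ball of radius $R$ in $Q$ by finitely many open $\delta$-balls centered in it, and take a subordinate partition of unity $(\chi_j)$. Lift the center of the $j$th ball to a vector $v^{(j)}\in V$ of norm at most $R$. Then $v(x)=\sum_j\chi_j(\rho(x))v^{(j)}$ is continuous, and
\begin{equation*}
    \|v(x)\|\le R,\qquad \|\rho(x)-[v(x)]\|\le\delta .
\end{equation*}

The map $(\kappa,v)$ has bounded range in a finite-dimensional space. Hence $X$ has a finite open cover on each member of which $v$ varies by at most $\delta$ and each $\kappa_i$ by at most $\eta/2$. \Cref{lem:bricks} below gives finite families $\mathcal F_1,\dots,\mathcal F_n$ of nonempty closed sets, the bricks, each contained in a member of this cover. The bricks in one family are disjoint, and every $x$ is covered by all but at most $d$ of the families.

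For each $i$ and $F\in\mathcal F_i$, choose a point $x_F\in F$ and a number $\tau_{i,F}$ within $\eta/2$ of $\kappa_i(x_F)$, such that these numbers are distinct for fixed $i$. The function equal to $\tau_{i,F}-\kappa_i$ on each $F\in\mathcal F_i$ is continuous on the closed set $\bigcup\mathcal F_i$ and takes values in $[-\eta,\eta]$. Extend it to $X$ with the same bound by Tietze's theorem, and add it to $\kappa_i$. This gives $\kappa_i'$ with $|\kappa_i'-\kappa_i|\le\eta$ and $\kappa'_i=\tau_{i,F}$ on $F$.

Let $\gamma_{a,i}$ be the piecewise linear function with $\gamma_{a,i}(\tau_{i,F})=v_a(x_F)$ that is constant beyond the extreme nodes. If $\mathcal F_i$ is empty, let $\gamma_{a,i}=0$. By convexity of the norm, $\|\gamma_{a,i}\|\le R$.

Now fix $x$, and let $D$ be the set of indices $i$ for which $\mathcal F_i$ does not cover $x$, so that $|D|\le d$. We have
\begin{equation*}
    v_a(x)-G_\gamma(\kappa'(x))_a=\frac1{|J_a|}\sum_{i\in J_a}\Big(v_a(x)-\gamma_{a,i}(\kappa_i'(x))\Big).
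\end{equation*}
Each summand with $i\notin D$ has norm at most $\delta$, so these summands contribute a vector of norm at most $\delta$ in $V$. Each summand with $i\in D$ has norm at most $2R$. By condition (R), scaled by $R$, these summands contribute a vector whose class in $Q$ has norm at most $\theta R$. Therefore
\begin{equation*}
    \big\|[y-G_{g+\gamma}\circ\kappa']\big\|
    \le\|G_g\circ\kappa-G_g\circ\kappa'\|+\|\rho-[v]\|+\big\|[v-G_\gamma\circ\kappa']\big\|
    \le3\delta+\theta R=\theta'R,
\end{equation*}
which proves \eqref{eq:round}.

\smallskip\noindent\emph{The limit.}
Start from $\kappa=0$, $g=0$ and $R_0=1+\sup\|y\|$. In round $j=0,1,\dots$, use $R=(\theta')^jR_0$ and $\eta=2^{-j}$. The increments of $\kappa$ and $g$ are summable in the uniform norm, so both converge uniformly to continuous maps. At each $x$, the values $G_g(\kappa(x))$ converge to the value given by the limit maps. The error in \eqref{eq:round} tends to zero, so the limit maps satisfy $[y-G_g\circ\kappa]=0$.

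\smallskip\noindent\emph{Universality.}
Consider the set of all pairs $(X,y)$, where $X$ is a manifold of dimension at most $d$ in a Euclidean space and $y:X\to[-1,1]^{mk}$ is continuous. Let $X^*$ be the disjoint union of the spaces $X$, with one copy for each pair. It is metrizable: truncate distances at $1$ within each copy, and put different copies at distance $1$. It satisfies $\dim X^*\le d$, because a finite open cover can be shrunk on each copy separately. The maps $y$ combine into a bounded continuous map on $X^*$. Apply \eqref{eq:superposition} to this map. The resulting $g_{a,i}$ serve all pairs, and restricting $(\kappa,w)$ to a copy gives its encoder.
\end{proof}

\subsection{Constructing the mask}

We now prove \cref{thm:universal} by verifying (R) with $\theta=8/9$. For a set $B$ of actions, write $I_B=\bigcup_{a\in B}I_a$.

\begin{proof}[Proof of \cref{thm:universal}]
\emph{The linear map.}
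We use the following theorem of \citet{kashin1977} and \citet{garnaev1984}. There is an absolute constant $C_0$ such that, for all $1\le\ell<\nu$, some subspace $E\subset\R^\nu$ of dimension $\nu-\ell$ satisfies
\begin{equation*}
    |u|_2\le C_0\sqrt{\frac{1+\log(\nu/\ell)}{\ell}}\;|u|_1\qquad\text{for all }u\in E.
\end{equation*}
The use of such subspaces to spread a vector evenly over its coefficients is known as Kashin's representation \citep{lyubarskii2010}.

Take $\ell=\lceil C_1h\log(2+k/h)\rceil$ and $\nu=k+\ell$, where $C_1\geq2$ is a large constant. Then $\ell\ge h$, so $1+\log(\nu/\ell)\le3\log(2+k/h)$. For $u\in E$ and every set $S$ of at most $h$ coordinates,
\begin{equation*}
    |u_S|_1\le\sqrt h\,|u|_2\le C_0\sqrt{3/C_1}\,|u|_1\le|u|_1/9 .
\end{equation*}
Let $L:\R^\nu\to\R^k$ have row space $E$, and give $\R^k$ the norm
\begin{equation}\label{eq:norm}
    \|v\|=\min\{|w|_\infty:Lw=v\}.
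\end{equation}
By duality, $\|Lw\|=\max\{\langle u,w\rangle:u\in E,\ |u|_1\le1\}$. Hence
\begin{equation}\label{eq:spread}
    \|Lw\|\le|w|_\infty/9\qquad\text{whenever $w$ has at most $h$ nonzero entries.}
\end{equation}
Each action will read $9h$ addresses and $\nu$ carriers, with $L_a=L$. Thus $t=9h+\nu$ neurons are read, and $t\le k+Ch\log(2+k/h)$.

\smallskip\noindent\emph{The index sets.}
Put $q_0=\lceil d/h\rceil$ and $N=\big\lceil(etq_0/h)(4em/q_0)^{1/h}\big\rceil$. Take $t$ disjoint groups of $N$ neurons. The first $9h$ groups are addresses and the others are carriers. Let every action choose one neuron from each group, uniformly and independently. We claim that, with positive probability,
\begin{equation}\label{eq:expand}
    |I_B|\ge(t-h)|B|\qquad\text{for all }B\subseteq[m]\text{ with }|B|\le q_0 .
\end{equation}
Fix $B$ of size $q\le q_0$, and reveal its $tq$ choices in order. Each repeats an earlier choice with conditional probability at most $q/N$. A violation requires at least $hq$ repetitions, so it has probability at most
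\begin{equation*}
    \binom{tq}{hq}\Big(\frac qN\Big)^{hq}\le\Big(\frac{etq}{hN}\Big)^{hq}.
\end{equation*}
There are at most $(em/q)^q$ sets $B$ of size $q$, and
\begin{equation*}
    \frac{em}{q}\Big(\frac{etq}{hN}\Big)^h\le\frac14\Big(\frac q{q_0}\Big)^{h-1}\le\frac14 .
\end{equation*}
The total failure probability is thus at most $\sum_{q\ge1}4^{-q}<1$. Fix a mask satisfying \eqref{eq:expand}.

Since $d/h\le q_0\le2d/h$ and $(4eh)^{1/h}\le4e$, its width is
\begin{equation*}
    tN\le t+8e^2(t/h)^2\,d\,(m/d)^{1/h}.
\end{equation*}
This has the claimed size, because $t/h=O(1+k/h)$ and $t\le(t/h)d$.

\smallskip\noindent\emph{The repair condition.}
We use a closure argument familiar from expander-based storage schemes \citep{buhrman2002}. Let $D$ and $v$ be as in (R). Start with $B=\emptyset$. As long as some $a\notin B$ has more than $2h$ neurons in $D\cup I_B$, add it to $B$. If $|B|$ reached $q_0$, then \eqref{eq:expand} would give
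\begin{equation*}
    (t-h)q_0\le|D\cup I_B|\le d+(t-2h-1)q_0 .
\end{equation*}
This says $(h+1)q_0\le d$, which is false. So the process stops with $|B|<q_0$. By \eqref{eq:expand} and Hall's theorem, there are pairwise disjoint sets $P_a\subseteq I_a$, $a\in B$, each of size $t-h$.

For $a\in B$, we have $\|v_a\|\le2$, so there is $u_a\in\R^{W_a}$ with $Lu_a=v_a$ and $|u_a|_\infty\le2$. Let $w$ agree with $u_a$ on $P_a\cap W_a$ for each $a\in B$, and let it vanish on all other carriers. Then $|w|_\infty\le2$.

If $a\in B$, the vector $u_a-w_{W_a}$ has at most $h$ nonzero entries, each of size at most $4$. By \eqref{eq:spread}, $\|v_a-Lw_{W_a}\|\le4/9$.

If $a\notin B$, then $|J_a\cap D|\le2h$, so $\|v_a\|\le4/9$. Also, $w_{W_a}$ has at most $2h$ nonzero entries. Splitting them into two sets of size at most $h$ gives $\|Lw_{W_a}\|\le4/9$. Hence $\|v_a-Lw_{W_a}\|\le8/9$.

This proves (R), and \cref{thm:general} completes the proof.
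\end{proof}

\begin{proof}[Proof of \cref{cor:near}]
With $C$ as in \cref{thm:universal}, choose $\gamma\in(0,1)$ such that $C\gamma\log(2+1/\gamma)\le\varepsilon$, and take $C_\varepsilon\ge2/\gamma$. Then $\gamma k>1$, and $h=\lfloor\gamma k\rfloor$ satisfies $\log(2+m/d)\le\gamma k/2\le h\le d$. The function $h\mapsto h\log(2+k/h)$ is increasing, so $|I_a|\le(1+\varepsilon)k$. The width is at most $eC(1+2/\gamma)^2d$, and we enlarge $C_\varepsilon$ accordingly.
\end{proof}

\subsection{Covering a space by bricks}

The proof of \cref{thm:general} used the following version of the covering lemma of \citet{ostrand1965}. We include a short proof.

\begin{lemma}\label{lem:bricks}
Let $X$ be a metric space with $\dim X\le d$, let $U_1,\dots,U_M$ be an open cover, and let $n\ge1$. There are finite families $\mathcal F_1,\dots,\mathcal F_n$ of closed sets, each contained in some $U_j$, such that the sets in each family are disjoint and each point is covered by all but at most $d$ families.
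\end{lemma}

\begin{proof}
Shrink the cover and take a partition of unity $p_1,\dots,p_M$ with $\{p_j>0\}\subseteq U_j$, such that at most $d+1$ of the $p_j$ are positive at any point. Put $P_0=0$ and $P_j=p_1+\dots+p_j$. Let $\mathcal F_i$ consist of the nonempty sets among
\begin{equation*}
    F_{ij}=\{x:P_{j-1}(x)\le(i-1)/n\ \text{ and }\ P_j(x)\ge i/n\},\qquad j\in[M].
\end{equation*}
These sets are closed, and $F_{ij}\subseteq\{p_j>0\}$. For fixed $i$ they are disjoint, because $P_j(x)$ is nondecreasing in $j$.

At any $x$, the numbers $P_j(x)$ take at most $d$ distinct values in $(0,1)$. So for all but at most $d$ indices $i$, none of them lies in the open interval $((i-1)/n,i/n)$. For such an $i$, the first $j$ with $P_j(x)\ge i/n$ satisfies $x\in F_{ij}$.
\end{proof}

\section{Proofs of the counting bounds}
\label[appendix]{app:count}

\begin{proof}[Proof of \cref{prop:count}]
Let $B$ be a set of $q$ actions. The map $(y_a)_{a\in B}$ is injective on some subspace of dimension $qk$, and therefore so is the continuous map $\psi_{I_B}$. By invariance of domain, $|I_B|\ge qk$. In particular, $s\ge q$.

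Choose $T_a\subseteq I_a$ of size $\min\{|I_a|,r+1\}$, so that $|I_a\setminus T_a|\le k-1$. A set $J$ of $q-1$ neurons contains $T_a$ for fewer than $q$ actions. Otherwise, $q$ such actions would form a set $B$ with $|I_B|\le q-1+q(k-1)<qk$.

A uniformly random set $J$ of $q-1$ neurons contains $T_a$ with probability
\begin{equation*}
    \prod_{j=0}^{|T_a|-1}\frac{q-1-j}{s-j}\ \ge\ \Big(\frac{q-r-1}{s}\Big)^{r+1}.
\end{equation*}
Summing over $a$ gives $m\big((q-r-1)/s\big)^{r+1}\le q$, which is the claim.
\end{proof}

\begin{proof}[Proof of \cref{cor:scalar}]
Put $\lambda=\log(m/d)/\log(s/d)\ge1$. For the lower bound, suppose that $t^*\le d/2$. \Cref{prop:count} with $k=1$ and $r+1=t^*$ gives $s\ge(d/2)(m/d)^{1/t^*}$. Hence $t^*\ge\log(m/d)/\log(2s/d)\ge\lambda/2$.

For the upper bound, put $h=\lceil2\lambda\rceil$. If $h\le d$, \cref{thm:universal} gives $|I_a|=O(\lambda)$ and width $O\big(d\sqrt{s/d}\big)$. This is at most $s$ when $s/d$ exceeds a large constant. If $h>d$, embed $X$ in $\R^{2d+1}$ and let every action read all $2d+1=O(\min\{d,\lambda\})$ coordinates.
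\end{proof}

\begin{proof}[Proof of \cref{prop:smooth}]
Let $M_a$ be the linear part of $y_a$. The set where a continuous matrix function attains its largest rank is open. By shrinking the open set once for each action, we may therefore assume that every Jacobian $D\psi_{I_a}$ has constant rank on it. Fix a point $x$ there.

By the constant rank theorem, each $u\in\ker D\psi_{I_a}(x)$ is tangent to a curve along which $\psi_{I_a}$ is constant. Then $y_a$ is constant along this curve, so $M_au=0$. It follows that $M_a=B_a\,D\psi_{I_a}(x)$ for some $k\times|I_a|$ matrix $B_a$. The $mkd$ entries of the $M_a$ thus lie in a field generated over $\mathbb Q$ by at most $mkt+sd$ numbers. Comparing transcendence degrees gives $mkd\le mkt+sd$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}
\label[appendix]{app:threshold}

\subsection{Two spare neurons}

We extend \cref{ex:cycle} from a single cycle to a hypergraph in which all cycles are long.

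\begin{proof}[Proof of \cref{thm:threshold}(a)]
Each action reads one address and $k+1$ carriers. Put $\Delta=\lceil m^{1/(2d+1)}\rceil$.

\smallskip\noindent\emph{Carriers.}
Take $n'=\lfloor(k+1)m/\Delta\rfloor+k(1+k\Delta)^{2d-1}+1$ carriers. We choose $W_1,\dots,W_m$ greedily, using each carrier at most $\Delta$ times. Call two carriers adjacent if they lie in a set already chosen. At every step, at most $(k+1)m/\Delta$ carriers have been used $\Delta$ times. Also, at most $(1+k\Delta)^{2d-1}$ carriers lie within distance $2d-1$ of any given one. So we can form the next set from $k+1$ available carriers at pairwise distance at least $2d$.

Consider the bipartite graph joining each action $a$ to the carriers in $W_a$. Suppose that a simple cycle passes through $\ell$ actions. The last of these to be chosen joins two carriers that were at distance at most $\ell-1$. Hence $\ell\ge2d+1$.

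\smallskip\noindent\emph{Addresses.}
Call two actions adjacent if they share a carrier. At most $n=((k+1)\Delta)^{2d}$ actions lie within distance $2d$ of a given action, including itself. By greedy coloring, we can give each action one of $n$ addresses so that distinct actions within distance $2d$ have different addresses. The total width is $n+n'=O_{d,k}(m^{2d/(2d+1)})$.

On a simple cycle, any $2d+1$ consecutive actions have distinct addresses. Let $D$ be a set of at most $d$ addresses, and let $B_D$ be the set of actions whose address lies in $D$. Averaging over all runs of $2d+1$ consecutive actions shows that
\begin{equation}\label{eq:fraction}
    \text{$B_D$ contains at most a fraction $\tfrac d{2d+1}$ of the actions on any simple cycle.}
\end{equation}

\smallskip\noindent\emph{The repair condition.}
Let $L_a=L$ be the map $(w_0,\dots,w_k)\mapsto(w_1-w_0,\dots,w_k-w_0)$, and use the norm \eqref{eq:norm}. Its dual norm is $\lambda\mapsto|L^{\mathsf T}\lambda|_1$. Let $v$ be as in (R), so that $\|v_a\|\le2$ for $a\in B_D$ and $v_a=0$ otherwise. By duality,
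\begin{equation}\label{eq:dual}
    \min_w\max_a\|v_a-Lw_{W_a}\|=\max_\lambda\sum_a\langle\lambda_a,v_a\rangle .
\end{equation}
Here the maximum is over those $\lambda_1,\dots,\lambda_m\in\R^k$ for which the vectors $u_a=L^{\mathsf T}\lambda_a\in\R^{W_a}$ satisfy
\begin{equation*}
    \sum_a|u_a|_1\le1,\qquad\sum_{a:\,i\in W_a}u_{a,i}=0\quad\text{for every carrier }i .
\end{equation*}
Since $L$ annihilates constant vectors, we also have $\sum_{i\in W_a}u_{a,i}=0$ for every $a$. Thus $(u_{a,i})$ is a circulation on the bipartite graph.

Every circulation is a sum of flows around simple cycles, with no cancellation on any edge. A cycle carrying flow $c>0$ contributes $2c$ to $|u_a|_1$ for each of its actions. By \eqref{eq:fraction}, we obtain $\sum_{a\in B_D}|u_a|_1\le d/(2d+1)$. So \eqref{eq:dual} is at most $\theta=2d/(2d+1)<1$, and \cref{thm:general} applies.
\end{proof}

\subsection{One spare neuron}

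The idea is that, once the outcome of an action is held fixed, its $k+1$ neurons have only one degree of freedom left. Neurons that share an action must then have the same connected level sets. If there are too few neurons, this constraint spreads so far that two actions can no longer vary independently.

\paragraph{The experiments.}
Split the coordinates of $p\in(0,1)^{mk}$ into $m$ blocks $p^{(a)}\in(0,1)^k$, and let
\begin{equation*}
    \mathcal N=\{p\in(0,1)^{mk}:\text{at most $k+2$ coordinates of $p$ are rational}\}.
\end{equation*}
We use two classical facts of dimension theory \citep[Chapter~1]{engelking1978}. First, the set of points of a Euclidean space with at most $j$ rational coordinates has dimension at most $j$, so $\dim\mathcal N\le k+2$. Second, every continuous real function on a closed square is constant on some connected set with more than one point. Indeed, some fiber has positive dimension by Hurewicz's theorem on dimension-lowering maps, and a compact set of positive dimension is not totally disconnected.

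Apply \cref{thm:general} to the maps $p\mapsto p^{(a)}$ on $\mathcal N$, with $2k+5$ addresses, all read by every action, and no carriers. Condition (R) holds for dimension $k+2$, with $\theta=(2k+4)/(2k+5)$. We obtain continuous maps $\kappa:\mathcal N\to\R^{2k+5}$ and $y_a:\R^{2k+5}\to\R^k$ such that
\begin{equation*}
    y_a(\kappa(p))=p^{(a)}\qquad\text{for all }p\in\mathcal N .
\end{equation*}
These $y_a$ are our experiments. If $d>2k+5$, they ignore the other coordinates of $\R^d$, and we pad $\kappa$ with zeros.

Fix an AIR of these experiments with all $|I_a|\le k+1$, and put $f=\psi\circ\kappa:\mathcal N\to\R^s$. This map is continuous, and
\begin{equation}\label{eq:determines}
    f_{I_a}(p)=f_{I_a}(\tilde p)\quad\Longrightarrow\quad p^{(a)}=\tilde p^{(a)} .
\end{equation}

For distinct coordinates $\alpha,\beta\in[mk]$, an \emph{$(\alpha,\beta)$-rectangle} is the subset of $\mathcal N$ obtained by letting $p_\alpha$ and $p_\beta$ range over open intervals and fixing all other coordinates at irrational values. A function on a rectangle is \emph{nowhere constant} if it is constant on no nonempty open subset. The next lemma is the only place where $|I_a|\le k+1$ is used. It is in the spirit of the theorem of \citet{moore1928} that the plane contains no uncountable family of disjoint triods.

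\begin{lemma}\label{lem:parallel}
Let $\Sigma$ be an $(\alpha,\beta)$-rectangle, and let $c$ be an action whose block contains neither $\alpha$ nor $\beta$. Let $i,j\in I_c$, and suppose that $f_i$ is nowhere constant on $\Sigma$. Then $f_j$ is constant on every connected set $K\subseteq\Sigma$ on which $f_i$ is constant.
\end{lemma}

\begin{proof}
For $\xi\in\Sigma$ and small $u\in\R^k$, add $u$ to block $c$ of $\xi$. The resulting point has at most $k+2$ rational coordinates, so it lies in $\mathcal N$. Let $F(\xi,u)\in\R^{k+1}$ be the value of $f_{I_c}$ there, padded with zeros if necessary. The set
\begin{equation*}
    \mathcal O=\{(\xi,\xi')\in\Sigma\times\Sigma:F(\xi,0)\ne F(\xi',0)\}
\end{equation*}
is open in $\Sigma\times\Sigma$, so its components are open and path-connected.

We claim that the swap $(\xi,\xi')\mapsto(\xi',\xi)$ maps no component to itself. Otherwise, some path in $\mathcal O$ joins a pair to its reverse. Concatenating the two coordinates of this path gives a loop $\Gamma:S^1\to\Sigma$ with $(\Gamma(\omega),\Gamma(-\omega))\in\mathcal O$ for all $\omega$. Since $\Sigma$ is convex, $\Gamma$ extends continuously to the closed unit disc. For small $\epsilon>0$, consider
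\begin{equation*}
    S^{k+1}=\{(\omega,u)\in\R^2\times\R^k:|\omega|_2^2+|u|_2^2=1\}\longrightarrow\R^{k+1},
    \qquad(\omega,u)\longmapsto F(\Gamma(\omega),\epsilon u).
\end{equation*}
Antipodal points have different images. For $u\ne0$ this follows from \eqref{eq:determines}, and for $u=0$ from the choice of $\Gamma$. This contradicts the Borsuk--Ulam theorem and proves the claim. Consequently, there is a locally constant function $\sigma:\mathcal O\to\{\pm1\}$ with $\sigma(\xi,\xi')=-\sigma(\xi',\xi)$.

Suppose that $f_i$ is constant on $K$ and $f_j$ is not. Since $K$ is connected, it contains points $\xi_1,\xi_2,\xi_3$ with distinct values of $f_j$. Since $f_i$ is nowhere constant, there are points $\zeta\in\Sigma$ arbitrarily close to $\xi_1$ with $f_i(\zeta)\ne f_i(\xi_1)$. For such $\zeta$, the connected set $\{\zeta\}\times K$ lies in $\mathcal O$, so $\sigma(\zeta,\xi_2)=\sigma(\zeta,\xi_3)$. Letting $\zeta\to\xi_1$ gives $\sigma(\xi_1,\xi_2)=\sigma(\xi_1,\xi_3)$. Call this sign $\sigma_1$, and define $\sigma_2$ and $\sigma_3$ in the same way. By antisymmetry, the three signs are pairwise opposite, which is impossible.
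\end{proof}

\paragraph{Generic rectangles.}
Let $U\subseteq(0,1)^{mk}$ be a nonempty open box. Say that coordinate $\alpha$ \emph{moves} neuron $i$ in $U$ if $f_i$ takes different values at two points of $U$ that have only irrational coordinates and differ only in coordinate $\alpha$. Fix a box $U$ for which the number of such pairs $(\alpha,i)$ is smallest. Passing to a sub-box cannot create a pair, so the relation is the same in all nonempty open sub-boxes of $U$. From now on, all rectangles lie in $U$.

If $\alpha$ does not move $i$, then $f_i$ does not depend on $p_\alpha$ on any $(\alpha,\beta)$-rectangle, by continuity and the density of the irrationals. In the other direction, we have the following.

\begin{lemma}\label{lem:generic}
For all $\alpha\ne\beta$ there is an $(\alpha,\beta)$-rectangle $\Sigma$, which we call \emph{generic}, with this property. Whenever $\alpha$ moves $i$, every nonempty open subset of $\Sigma$ contains a segment in direction $\alpha$ on which $f_i$ is not constant. The same holds for $\beta$.
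\end{lemma}

\begin{proof}
Write $U=U'\times U''$, where $U'$ is the range of $(p_\alpha,p_\beta)$. Let $T$ be the set of points of $U''$ with only irrational coordinates. It is a nonempty $G_\delta$ set, so Baire's theorem holds in it.

Take an open rectangle $R\subseteq U'$ with rational corners, and a neuron $i$ moved by $\alpha$. Consider the points $\tau\in T$ for which $f_i$ is not constant on some segment in direction $\alpha$ in $R\times\{\tau\}$. They form an open subset of $T$ by continuity. This subset is dense, because $\alpha$ moves $i$ in every sub-box of $R\times U''$. The same holds with $\beta$ in place of $\alpha$. These countably many dense open sets have a common point $\tau$, and we take $\Sigma=U'\times\{\tau\}$.
\end{proof}

\begin{proof}[Proof of \cref{thm:threshold}(b)]
Suppose that $s<m$. For each action $c$, let $E_c$ be the set of neurons of $I_c$ that are moved by some coordinate outside block $c$. Form a multigraph on the $s$ neurons by joining every two elements of $E_c$ with an edge labeled $c$. Choose a spanning tree in each component. If there are $\ell$ trees, they have $s-\ell$ edges in total. Hence more than $\ell$ actions label no tree edge. Call these actions \emph{free}.

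To each free action $b$ we assign a coordinate $\alpha_b$ in block $b$, and a tree $H_b$ containing a neuron moved by $\alpha_b$. There are two cases.
\begin{enumerate}
    \item Some neuron $i\in I_b\setminus E_b$ is moved by a coordinate, which must lie in block $b$. Let $\alpha_b$ be this coordinate, and let $H_b$ be the tree containing $i$.
    \item No coordinate moves any neuron of $I_b\setminus E_b$. Let $\alpha_b$ be any coordinate in block $b$. By \eqref{eq:determines}, it moves some neuron of $I_b$, which must lie in $E_b$. All of $E_b$ lies in one tree, which we take as $H_b$.
\end{enumerate}
Two distinct free actions $b$ and $b'$ receive the same tree $H$. Put $\alpha=\alpha_b$ and $\beta=\alpha_{b'}$. Since $b$ and $b'$ are free, neither coordinate lies in the block of any label of an edge of $H$.

\smallskip\noindent\emph{Both $\alpha$ and $\beta$ move every neuron of $H$.}
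By symmetry, consider $\alpha$. If the claim fails, $H$ has an edge $ij$, with some label $c$, such that $\alpha$ moves $j$ and does not move $i$. Since $i\in E_c$, it is moved by a coordinate $\gamma\ne\alpha$ outside block $c$. On a generic $(\alpha,\gamma)$-rectangle, $f_i$ is nowhere constant, and it is constant on every segment in direction $\alpha$. By \cref{lem:parallel}, $f_j$ is also constant on all these segments. This contradicts genericity, because $\alpha$ moves $j$.

It follows that $b$ is in the second case. Indeed, the neuron $i$ chosen in the first case would be moved by $\beta$, and so would belong to $E_b$. Likewise, $b'$ is in the second case.

\smallskip\noindent\emph{The contradiction.}
Let $\Sigma$ be a generic $(\alpha,\beta)$-rectangle. Every $f_i$ with $i\in H$ is nowhere constant on $\Sigma$. Choose one of them, and a connected set $K\subseteq\Sigma$ with more than one point on which it is constant. Applying \cref{lem:parallel} along the edges of $H$ shows that all $f_i$ with $i\in H$ are constant on $K$.

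The tree $H$ contains $E_b$ and $E_{b'}$, and the remaining neurons of $I_b$ and $I_{b'}$ are constant on $\Sigma$. So $f_{I_b}$ and $f_{I_{b'}}$ are constant on $K$. By \eqref{eq:determines}, both $p_\alpha$ and $p_\beta$ are constant on $K$. Then $K$ is a single point, a contradiction. Hence $s\ge m$.
\end{proof}

\end{document}
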